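\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Exact and quantitative duality for distributionally robust risk evaluation with a causality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
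\maketitle

\begin{abstract}
The worst-case expectation over a causal optimal transport ball has a dual problem in which causality is enforced by sums of products of test functions. Han proved that there is no duality gap when the objective is bounded and the number of products is unrestricted. We strengthen this theorem in two ways. First, we compute the dual value for every upper semicontinuous objective, which gives a necessary and sufficient condition for strong duality. Second, we determine the worst-case gap that remains with $L$ products per period, for every concave modulus of continuity of the objective and every additive radial cost that increases continuously to infinity. The upper and lower bounds differ by a factor $O(dT^2)$, where $d$ is the dimension and $T$ the horizon. For Lipschitz objectives, a cost of order $p>1$ and a budget $\varepsilon$, the gap has order $\varepsilon^{1/p}L^{-1/(d(T-1))}$. For Markov reference measures with Lipschitz kernels on a cube, optimizing the test functions gives the sharp rate $L^{-1/d}$, whereas the best fixed family gives $L^{-1/(d(T-1))}$.
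\end{abstract}

\section{Introduction}

An expected loss computed from a time series model is only as reliable as the model. A standard safeguard is to report the largest expected loss over all measures that can be reached from a reference measure within a transport budget. Duality makes this quantity computable. For classic optimal transport (OT), the theory is essentially complete; see \cite{blanchet2019}, \cite{gao2023} and \cite{zhang2022}.

For temporal data, the perturbation should not look ahead. This leads to causal optimal transport (COT), developed by \cite{lassalle2018} and \cite{backhoff2017}. The main theorem of \citet[Theorem 3.2]{han2025} is a strong duality for the worst-case expectation over a COT ball. Its multipliers are sums of $L$ products $h(y)\bar g(x)$ per period, where $h$ depends on the past of the perturbed path and $\bar g$ is a conditionally centered function of the reference path. The two factors can be trained as neural networks, as in \cite{xu2020}. The theorem assumes a bounded objective and takes the infimum over all $L$. A computation must fix $L$, and the convergence result of \citet[Theorem 4.5]{han2025} has no rate.

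Other work obtains more generality by using different dual variables. \cite{jiang2024} proves a dynamic programming duality for upper semianalytic objectives; see also \cite{yang2022} and \cite{gao2024}. \cite{krsek2024} prove duality and dual attainment for adapted transport with measurable costs, using multipliers that are jointly measurable in both paths. These results do not identify the value of the dual with finitely many products. Example 1 below satisfies the assumptions of Jiang's duality, and yet Han's dual has a gap. On the quantitative side, \cite{belomestny2022} bound from above the error of finite-dimensional martingale penalties in Markov decision processes. Relaxations of OT to finitely many moment constraints are studied by \cite{alfonsi2021} and \cite{depascale2026}. We know of no earlier rate in $L$ for the COT dual, and of no lower bound.

This paper makes two contributions. The first, Theorem \ref{thm:exact}, is a formula for the value of Han's dual with no growth condition on the objective. It contains his theorem and says exactly when strong duality holds. The second and main contribution, Theorem \ref{thm:rate}, is a quantitative strong duality. It shows that the largest gap left by $L$ products is comparable to an explicit number $\tau_L$, determined by the cost and the modulus of continuity of the objective. The upper bound needs no compactness and no regularity of the reference measure. The lower bound allows both factors of every product to be tuned to the problem, so it applies to networks of any size. Theorem \ref{thm:markov} then shows that, for Markov reference measures, such tuning removes the horizon from the exponent.

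Several tools are borrowed. The growth rate in Theorem \ref{thm:exact} is that of \cite{gao2023}. Penalizing anticipation by martingales goes back to \cite{rockafellar1976}, and building the penalty from value functions to \cite{rogers2007} and \cite{brown2010}. We apply this to the recursion of \cite{jiang2024}. The count of sign patterns of low-rank matrices follows \cite{warren1968} and \cite{alon1985}. The new steps are a multiscale periodic approximation that serves all reference paths at once, and a reduction from the duality gap to low-rank approximation.

Section \ref{sec:form} sets up the problems. Section \ref{sec:dual} gives the exact dual value and two examples. Section \ref{sec:rate} states the rates, and Section \ref{sec:conclude} concludes. All proofs of the theorems and corollaries are in the Appendix.

\section{Problem formulation}\label{sec:form}

Let $T\ge2$, $[T]:=\{1,\dots,T\}$ and
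\[
m:=d(T-1).
\]
For $t\in[T]$, let $\cX_t,\cY_t\subset\R^d$ be non-empty and closed. The path spaces are $\cX=\cX_{1:T}$ and $\cY=\cY_{1:T}$. We write $|\cdot|$ for the maximum norm and $C_b$ for bounded continuous functions. The reference measure $\mu$ is a Borel probability measure on $\cX$. By convention, $\sup\emptyset=-\infty$, $\inf\emptyset=\infty$, and an integral is $+\infty$ if the positive part of the integrand is not integrable.

Let $\Pi(\mu)$ be the set of probability measures on $\cX\times\cY$ with first marginal $\mu$, equipped with the weak topology. A plan $\pi\in\Pi(\mu)$ is \emph{causal} if, for $(X,Y)\sim\pi$ and each $t<T$, the variables $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$. Denote the set of causal plans by $\Pi_c(\mu)$. For an objective $f$ and a cost $c$, put $\Phi(\pi):=\int f(y)\,d\pi$ and $\sC(\pi):=\int c\,d\pi$. The primal problem with budget $\varepsilon\ge0$ is
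\begin{equation}\label{eq:primal}
J(\varepsilon):=\sup\{\Phi(\pi):\ \pi\in\Pi_c(\mu),\ \sC(\pi)\le\varepsilon\}.
\end{equation}

A \emph{dictionary of size $L$} is a family $\bh=(h_{l,t})_{l\in[L],\,t\in[T-1]}$ with $h_{l,t}\in C_b(\cY_{1:t})$. Let $\Gamma(\bh)$ consist of the functions
\begin{equation}\label{eq:gamma}
\gamma(x,y)=\sum_{l=1}^L\sum_{t=1}^{T-1}h_{l,t}(y_{1:t})\Big[g_{l,t}(x)-\int g_{l,t}(x_{1:t},x'_{t+1:T})\,\mu(dx'_{t+1:T}|x_{1:t})\Big]
\end{equation}
with $g_{l,t}\in C_b(\cX)$. The union $\Gamma$ of all $\Gamma(\bh)$ is the test function space of \cite{han2025}. It is a linear space, and $\pi\in\Pi(\mu)$ is causal if and only if $\int\gamma\,d\pi=0$ for all $\gamma\in\Gamma$ \citep[Proposition 2.4]{backhoff2017}. Define
\begin{align*}
F(x;\lambda,\gamma)&:=\sup_{y\in\cY:\ c(x,y)<\infty}\{f(y)-\lambda c(x,y)+\gamma(x,y)\},\\
D_{\bh}(\varepsilon)&:=\inf_{\lambda\ge0,\ \gamma\in\Gamma(\bh)}\Big\{\lambda\varepsilon+\int F(x;\lambda,\gamma)\,\mu(dx)\Big\}.
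\end{align*}
The dual value with $L$ products and Han's dual value are, respectively,
\[
D_L(\varepsilon):=\inf_{\bh\text{ of size }L}D_{\bh}(\varepsilon),\qquad D(\varepsilon):=\inf_{L\ge1}D_L(\varepsilon).
\]
These values do not depend on the Borel version of the kernels in \eqref{eq:gamma}, because another version changes $\gamma(x,\cdot)$ only for $x$ in a $\mu$-null set.

\section{Duality}\label{sec:dual}

\subsection{The exact dual value}

\begin{assumption}\label{assum:lsc}
The objective $f:\cY\to\R$ is upper semicontinuous (u.s.c.). The cost $c:\cX\times\cY\to[0,\infty]$ is lower semicontinuous, and $\{y\in\cY:c(x,y)\le r\}$ is bounded for every $x\in\cX$ and $r<\infty$.
\end{assumption}

Under this assumption, a finite causal transport cost between $\mu$ and another measure is attained, by Step 1 of the proof of Theorem \ref{thm:exact}. Hence \eqref{eq:primal} is the worst-case expectation over the COT ball of radius $\varepsilon$. Following \cite{gao2023}, define the growth rate
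\[
\kappa:=\inf\Big\{\lambda\ge0:\ \int F(x;\lambda,0)^+\,\mu(dx)<\infty\Big\}.
\]
It does not involve causality. Since test functions are bounded, $\kappa=\infty$ implies $D(\varepsilon)=\infty$. The following theorem covers all other cases.

\begin{theorem}\label{thm:exact}
Suppose Assumption \ref{assum:lsc} holds and $\kappa<\infty$. Then, for every $\varepsilon\ge0$,
\begin{equation}\label{eq:exact}
D(\varepsilon)=\sup_{0\le r\le\varepsilon}\big\{J(r)+\kappa(\varepsilon-r)\big\}.
\end{equation}
Thus $J(\varepsilon)=D(\varepsilon)$ if and only if $J(\varepsilon)\ge J(r)+\kappa(\varepsilon-r)$ for all $r\in[0,\varepsilon]$. If $\kappa=0$, strong duality holds, and \eqref{eq:primal} has an optimizer whenever it is feasible.
\end{theorem}

In words, the dual lets the adversary sell unused budget at the non-causal price $\kappa$. If $f$ is bounded from above, then $\kappa=0$. Therefore \citet[Theorem 3.2 and Corollary 3.3]{han2025} are special cases, and the condition $\int c(x,x)\,\mu(dx)\le\varepsilon$ imposed there is needed only for feasibility. For Wasserstein costs, a moment condition on $\mu$ replaces all upper growth conditions on $f$.

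\begin{corollary}\label{cor:wass}
Suppose $\cX\subset\cY$ and $c(x,y)=\|x-y\|^p$ for a norm on $\R^{dT}$ and $p\ge1$. If $\mu$ has a finite $p$-th moment, then $J(\varepsilon)=D(\varepsilon)$ for all $\varepsilon>0$ and all u.s.c.\ $f$ with $f^-\in L^1(\mu)$.
\end{corollary}

\subsection{Two examples}

In both examples $T=2$, $d=1$ and $X_1=0$. Causality then means that $Y_1$ is independent of $X_2$.

\medskip
\noindent{\bf Example 1.} The correction term in \eqref{eq:exact} can be active, and the moment condition in Corollary \ref{cor:wass} cannot be dropped. Let $\cX=\cY=\R^2$, let $X_2$ be standard Cauchy, and take
\[
c(x,y)=\|x-y\|_1,\qquad f(y)=\tfrac12\big(|y_1+y_2|-|y_1-y_2|\big).
\]
Since $|f(y)|\le|y_1|$, we have $F(X;1,0)=0$, so $D(\varepsilon)\le\varepsilon$. The choice $y=(X_2,X_2)$ gives $F(X;\lambda,0)\ge(1-\lambda)|X_2|$. Hence $\kappa=1$, and \eqref{eq:exact} with $r=0$ gives $D(\varepsilon)=\varepsilon$. On the other hand, $\E f(Y_1,X_2)=0$ under every feasible plan, by independence and symmetry. Also,
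\[
f(Y)-f(Y_1,X_2)\le\min\{2|Y_1|,\,|Y_2-X_2|\}\le\tfrac23\,c(X,Y).
\]
Therefore $J(\varepsilon)\le2\varepsilon/3$.

\medskip
\noindent{\bf Example 2.} The boundedness of the sublevel sets of $c$ cannot be dropped, even for bounded continuous data. Let $\cX=\cY=\{0,1,2,\dots\}\times[0,1]$, let $X_2$ be uniform, and take
\[
f(y)=\mathbf 1_{\{y_1\ge1\}},\qquad c(x,y)=f(y)\,\big(1+\cos(2\pi y_1x_2)\big).
\]
Every causal plan has $\sC=\Phi$, so $J(\varepsilon)=\varepsilon$ for $\varepsilon<1$. Given $\gamma\in\Gamma$, choose integers $n_k\uparrow\infty$ along which each $h_{l,1}(n_k)$ converges. Then $\gamma(x,(n_k,0))\to\gamma_\infty(x)$, where $\int\gamma_\infty\,d\mu=0$. By Weyl's theorem, $(n_kx_2)_k$ is equidistributed modulo one for almost every $x_2$, so $\liminf_kc(x,(n_k,0))=0$. Hence $F(x;\lambda,\gamma)\ge1+\gamma_\infty(x)$ almost surely, and $D(\varepsilon)=1$.

\section{The number of test functions}\label{sec:rate}

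\subsection{The sharp duality gap}

\begin{assumption}\label{assum:rate}
The budget $\varepsilon$ is positive, $\cX_t\subset\cY_t$ for all $t$, and
\[
c(x,y)=\sum_{t=1}^T\psi(\|x_t-y_t\|),
\]
where $\|\cdot\|$ is an $\ell^q$ norm, $1\le q\le\infty$, and $\psi$ is an increasing bijection of $[0,\infty)$. The function $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega\not\equiv0$.
\end{assumption}

A function $v$ \emph{has modulus} $\omega$ if $|v(y)-v(y')|\le\omega(|y-y'|)$ for all $y,y'$. We call $(f,\mu)$ \emph{admissible} if $f$ has modulus $\omega$, $f\in L^1(\mu)$ and $J(\varepsilon)<\infty$. The worst-case gap is
\[
G_L:=\sup\{D_L(\varepsilon)-J(\varepsilon):\ (f,\mu)\text{ admissible}\}.
\]
For $u>0$, let $\omega^{-1}(u):=\sup\{r:\omega(r)\le u\}\in(0,\infty]$. Define
\begin{equation}\label{eq:N}
N(\tau):=\sum_{j=0}^\infty\left\lfloor\frac{\psi^{-1}(2^j\varepsilon)}{\omega^{-1}(2^j\tau)}\right\rfloor^m,\qquad \tau_L:=\inf\{\tau>0:\ N(\tau)\le L\}\in(0,\infty].
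\end{equation}
The sum has a simple meaning. The budget allows a mass $2^{-j}$ to travel a distance $\psi^{-1}(2^j\varepsilon)$. To keep the error on this mass below $\tau$, its position before time $T$ must be resolved to within $\omega^{-1}(2^j\tau)$. The $j$-th term counts the cells needed to do so.

\begin{theorem}\label{thm:rate}
Suppose Assumption \ref{assum:rate} holds and $L\ge1$.
\begin{enumerate}
\item There is a dictionary $\bh$ of size $L$, independent of $f$ and $\mu$, such that every admissible pair satisfies
\[
J(\varepsilon)\le D_L(\varepsilon)\le D_{\bh}(\varepsilon)\le J(\varepsilon)+1200\,T\,\tau_L .
\]
\item If $\cX=\cY=\R^{dT}$, then
\[
\frac{\tau_L}{2^{19}\,dT}\le G_L\le1200\,T\,\tau_L.
\]
The lower bound remains true if $f$ is required to be bounded and $\mu$ to be uniform on $256\,TL$ paths.
\end{enumerate}
\end{theorem}

The dictionary in the first part is explicit: it consists of periodic piecewise multilinear functions at several scales. We have not optimized the numerical constants.

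\begin{corollary}\label{cor:rates}
Let $\cX=\cY=\R^{dT}$. The following hold, with constants independent of $L$ and $\varepsilon$.
\begin{enumerate}
\item If $\omega(r)=r^s$ and $\psi(r)=r^p$, where $0<s\le1$ and $p>s$, then $G_L\asymp\varepsilon^{s/p}L^{-s/m}$.
\item If $\omega(r)=\min\{r,1\}$, $\psi(r)=r$ and $\varepsilon\le1/2$, then
\[
G_L\asymp\varepsilon\min\Big\{1,\Big(\frac{\log(L/\varepsilon)}{L}\Big)^{1/m}\Big\}.
\]
\item If $\omega(r)=\psi(r)=r$, then $G_L\asymp\varepsilon$.
\end{enumerate}
\end{corollary}

The second case covers bounded Lipschitz objectives with the $\ell^1$ cost. It lies within the assumptions of Han's theorem, and the logarithm cannot be removed. In the third case, strong duality holds whenever $\mu$ has a first moment and $c$ is the $\ell^1$ cost, by Corollary \ref{cor:wass}, but there is no uniform rate.

\subsection{Markov reference measures}

In Theorem \ref{thm:rate}, one fixed dictionary is optimal up to constants. With more structure, it pays to optimize the dictionary. Let $\cX=\cY=[0,1]^{dT}$, $c(x,y)=\|x-y\|_1$ and $K\ge0$. Let $\cM_K$ be the set of pairs $(f,\mu)$ such that $f$ is $1$-Lipschitz and $\mu$ is Markov, with transition kernels that are $K$-Lipschitz into the Wasserstein-1 space. All these Lipschitz constants refer to $\ell^1$ norms.

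\begin{theorem}\label{thm:markov}
Let $0<\varepsilon\le1/2$. With constants depending only on $d,T,K$ and $\varepsilon$,
\begin{align}
\sup_{(f,\mu)\in\cM_K}\ \inf_{\bh\text{ of size }L}\big\{D_{\bh}(\varepsilon)-J(\varepsilon)\big\}&\asymp L^{-1/d},\label{eq:learned}\\
\inf_{\bh\text{ of size }L}\ \sup_{(f,\mu)\in\cM_K}\big\{D_{\bh}(\varepsilon)-J(\varepsilon)\big\}&\asymp L^{-1/(d(T-1))}.\label{eq:fixed}
\end{align}
\end{theorem}

\section{Conclusion}\label{sec:conclude}

We have computed the value of the test function dual and the worst-case order of its gap for a given number of products. Two questions remain. First, our rates concern additive costs and first-order moduli of continuity, and the sharp rates for smoother objectives are not determined here. Second, the pairs $(f,\mu)$ in our lower bounds depend on $L$, so a fixed instance may converge faster.

\appendix

\section{Proofs of Section \ref{sec:dual}}

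We use the following fact \citep[Propositions 7.47 and 7.50]{bertsekas1978}. If $\phi$ is Borel on $\cX\times\cY$, then $\sup_y\phi(\cdot,y)$ is universally measurable. On the set where it is finite, a $\delta$-maximizer can be selected in a universally measurable way, for every $\delta>0$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The right-hand side of \eqref{eq:exact} equals
\[
\bar J:=\sup\{\Phi(\pi)+\kappa(\varepsilon-\sC(\pi)):\ \pi\in\Pi_c(\mu),\ \sC(\pi)\le\varepsilon\}.
\]
For $\lambda>\kappa$, the function $\phi_\lambda:=f-\lambda c$ is u.s.c.\ and bounded above by $\Psi_\lambda:=F(\cdot;\lambda,0)^+\in L^1(\mu)$. For such $\lambda$ and $\gamma\in\Gamma$, define
\[
\cL(\pi;\lambda,\gamma):=\lambda\varepsilon+\int(\phi_\lambda+\gamma)\,d\pi\in[-\infty,\infty),\qquad\pi\in\Pi(\mu).
\]
By measurable selection,
\begin{equation}\label{eq:select}
\sup_{\pi\in\Pi(\mu)}\cL(\pi;\lambda,\gamma)=\lambda\varepsilon+\int F(x;\lambda,\gamma)\,\mu(dx).
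\end{equation}
On the convex set $\cK:=\{\sC<\infty,\ \Phi>-\infty\}$, the function $\cL$ is finite and affine in each of $\pi$ and $(\lambda,\gamma)$. Outside $\cK$ it equals $-\infty$.

\medskip\noindent{\bf Step 1: the sets $\{\cL(\cdot;\lambda,\gamma)\ge a\}$, $a\in\R$, are compact.}
By Assumption \ref{assum:lsc}, $\underline c_R(x):=\inf_{|y|\ge R}c(x,y)$ increases to $\infty$ as $R\to\infty$. If $\sC(\pi)\le r$, then
\[
\pi(|Y|\ge R)\le\mu(\underline c_R\le M)+r/M\qquad\text{for all }M>0.
\]
Thus $\{\sC\le r\}$ is tight. It is closed by lower semicontinuity, hence compact.

Each $\gamma\in\Gamma$ is a finite sum of terms $h(y)\bar g(x)$ with $h\in C_b$ and $\bar g$ bounded and Borel. Approximating $\bar g$ in $L^1(\mu)$ by functions in $C_b$ approximates $\int\gamma\,d\pi$ uniformly on $\Pi(\mu)$. So $\pi\mapsto\int\gamma\,d\pi$ is continuous, and in particular $\Pi_c(\mu)$ is closed. Next,
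\[
\int\phi_\lambda\,d\pi=\inf_{M>0}\Big\{\int\min\{\phi_\lambda,M\}\,d\pi+\int(\Psi_\lambda-M)^+d\mu\Big\}
\]
is an infimum of u.s.c.\ functions of $\pi$. Hence $\cL$ is u.s.c.\ in $\pi$. Finally, for $\kappa<\lambda'<\lambda$, we have $\int\phi_\lambda\,d\pi\le\int\Psi_{\lambda'}\,d\mu-(\lambda-\lambda')\sC(\pi)$. So $\sC$ is bounded on $\{\cL\ge a\}$, which proves the claim.

\medskip\noindent{\bf Step 2: $D(\varepsilon)\le\bar J$.}
We follow the classical minimax argument; compare \cite{fan1953}. Fix a real $a>\bar J$. Suppose some $\pi$ satisfies $\cL(\pi;\lambda,\gamma)\ge a$ for all $\lambda>\kappa$ and $\gamma\in\Gamma$. Then $\pi\in\cK$. Scaling $\gamma$ shows that $\pi$ is causal, and $\lambda\to\infty$ gives $\sC(\pi)\le\varepsilon$. Letting $\lambda\downarrow\kappa$ gives $\bar J\ge a$, a contradiction.

By Step 1, there are therefore finitely many $(\lambda_i,\gamma_i)$, $i\in[k]$, such that the convex set $\{(\cL(\pi;\lambda_i,\gamma_i))_{i\in[k]}:\pi\in\cK\}$ does not meet $[a,\infty)^k$. Separation gives weights $w_i\ge0$ with sum one such that $\sum_iw_i\cL(\pi;\lambda_i,\gamma_i)\le a$ on $\cK$. (If $\cK$ is empty, any weights will do.) Applying \eqref{eq:select} to $\sum_iw_i(\lambda_i,\gamma_i)$ yields $D(\varepsilon)\le a$.

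\medskip\noindent{\bf Step 3: $D(\varepsilon)\ge\bar J$, and attainment.}
For $\lambda<\kappa$, the dual objective is $+\infty$ because $\gamma$ is bounded. For $\lambda\ge\kappa$, integrate $F\ge f-\lambda c+\gamma$ against a feasible plan $\pi$. The dual objective is then at least $\Phi(\pi)+\lambda(\varepsilon-\sC(\pi))\ge\Phi(\pi)+\kappa(\varepsilon-\sC(\pi))$. This proves \eqref{eq:exact}.

The feasible set is compact by Step 1. If $\kappa=0$, then $\Phi=\inf_{\lambda>0}\cL(\cdot;\lambda,0)$ on this set. So $\Phi$ is u.s.c.\ there and attains its supremum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wass}]
Let $\ell:=\limsup_{|y|\to\infty}f^+(y)/\|y\|^p$, with $\ell:=0$ if $\cY$ is bounded. For $\lambda>\ell$, there is a constant $A$ with $f(y)\le A(1+\|x\|^p)+\lambda\|x-y\|^p$ for all $x,y$. Hence $\kappa\le\ell$, and Theorem \ref{thm:exact} settles the case $\ell=0$.

If $\ell>0$, take $|y_n|\to\infty$ with $f(y_n)/\|y_n\|^p\to\ell$. The plan $\pi_n:=\mu\otimes\delta_{y_n}$ is causal, and $\sC(\pi_n)/\|y_n\|^p\to1$. Let $\pi$ be causal with $\sC(\pi)\le r<\varepsilon$ and $\Phi(\pi)>-\infty$. With $\alpha_n:=(\varepsilon-r)/\sC(\pi_n)\to0$, the plan $(1-\alpha_n)\pi+\alpha_n\pi_n$ is feasible for large $n$. Therefore $J(\varepsilon)\ge\Phi(\pi)+\ell(\varepsilon-r)$. If $\ell<\infty$, the criterion in Theorem \ref{thm:exact} holds. If $\ell=\infty$, choosing the plan $Y=X$ gives $J(\varepsilon)=\infty$, and $D(\varepsilon)=\infty$ by weak duality.
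\end{proof}

\section{Proofs of Section \ref{sec:rate}}

Assumption \ref{assum:rate} is in force. We write $c_t:=\psi(\|x_t-y_t\|)$ and $c_{1:t}:=c_1+\dots+c_t$. Since $|\cdot|\le\|\cdot\|\le d\,|\cdot|$ on $\R^d$, we have $\psi(|x_{1:t}-y_{1:t}|)\le c_{1:t}$. An objective with modulus $\omega$ is extended to $\R^{dT}$, with the same modulus, by $y\mapsto\inf_{z\in\cY}\{f(z)+\omega(|y-z|)\}$.

For a given $\tau>0$, put
\[
R_j:=\psi^{-1}(2^j\varepsilon),\qquad\rho_j:=\omega^{-1}(2^j\tau),\qquad n_j:=\lfloor R_j/\rho_j\rfloor.
\]
Level $j$ is \emph{active} if $n_j\ge1$. In that case $\rho_j<\infty$ and $\omega(\rho_j)=2^j\tau$. Concavity gives $\omega(kr)\le k\omega(r)$ for $k\ge1$. Hence
\begin{equation}\label{eq:scaling}
\rho_{j+1}\ge2\rho_j,\qquad N(\tau/k)\ge k^mN(\tau)\quad\text{for integers }k\ge1.
\end{equation}
The function $N$ is nonincreasing and tends to infinity as $\tau\downarrow0$.

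\subsection{The upper bound}

We first reduce the gap to an approximation problem for value functions. Let $f\in L^1(\mu)$ have modulus $\omega$, and suppose that
\begin{equation}\label{eq:growth}
\omega\le B+\lambda'\psi\qquad\text{for some constants }B,\lambda'\ge0.
\end{equation}
Then $\int f\,d\mu\le J(r)\le\int f\,d\mu+B+\lambda'r$. Since $\Pi_c(\mu)$ is convex, $J$ is concave and nondecreasing on $[0,\infty)$. Let $\lambda_0\ge0$ be a supergradient of $J$ at $\varepsilon$. Fix $\lambda$ with $\lambda\ge\lambda_0$ and $\lambda>\lambda'$. Every causal plan of finite cost satisfies
\begin{equation}\label{eq:supergrad}
\Phi(\pi)-\lambda\sC(\pi)\le J(\varepsilon)-\lambda_0\varepsilon.
\end{equation}
Starting from $W_T(x,y):=f(y)-f(x)$, define, for $x\in\cX$ and $y\in\R^{dT}$,
\begin{equation}\label{eq:dp}
\begin{aligned}
V_t(x_{1:t},y_{1:t-1})&:=\sup_{y_t\in\cY_t}\{W_t(x_{1:t},y_{1:t})-\lambda c_t\},&&t\in[T],\\
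W_t(x_{1:t},y_{1:t})&:=\int V_{t+1}(x_{1:t+1},y_{1:t})\,\mu(dx_{t+1}|x_{1:t}),&&t\in[T-1].
\end{aligned}
\end{equation}
By backward induction, these functions are finite and Borel, have modulus $\omega$ in $y$, and satisfy
\begin{equation}\label{eq:diag}
0\le V_t(x_{1:t},x_{1:t-1})\le(T-t+1)B.
\end{equation}
Indeed, the lower bound follows from the choice $y_t=x_t$, and the upper bound from $\omega(|x_t-y_t|)-\lambda c_t\le B$. Suprema and averages preserve the modulus. Each supremum can be restricted to a countable dense set, which preserves Borel measurability.

\begin{lemma}\label{lem:verify}
Let $\bh$ be a dictionary and $\eta\ge0$. Suppose that for each $t\in[T-1]$ there are bounded Borel functions $a_t$ and $g_{l,t}$ of $x_{1:t+1}$ such that
\begin{equation}\label{eq:approx}
\Big|V_{t+1}-a_t-\sum_lh_{l,t}\,g_{l,t}\Big|\le\eta\Big(1+\frac{c_{1:t}}\varepsilon\Big)\qquad\text{on }\cX\times\cY.
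\end{equation}
Then $D_{\bh}(\varepsilon)\le J(\varepsilon)+(\lambda-\lambda_0)\varepsilon+4(T-1)\eta$.
\end{lemma}

\begin{proof}
Summing the inequalities $-\lambda c_t\le V_t-W_t$ gives, on $\cX\times\cY$,
\begin{equation}\label{eq:tele}
f(y)-\lambda c(x,y)\le f(x)+V_1(x_1)+\sum_{t=1}^{T-1}(V_{t+1}-W_t).
\end{equation}
Let $X\sim\mu$ and $\delta>0$. Choose $Y_t$ successively as the first $\delta$-maximizer in \eqref{eq:dp} along a dense sequence in $\cY_t$. Then $Y_t$ is a Borel function of $X_{1:t}$, so the plan is causal. Comparison with $y_t=X_t$ gives $\lambda c_t\le\omega(|X_t-Y_t|)+\delta\le B+\lambda'c_t+\delta$. Hence $Y-X$ is bounded. Along $(X,Y)$, each $V_{t+1}-W_t$ is therefore bounded and has mean zero, and the two sides of \eqref{eq:tele} differ by at most $T\delta$. Taking expectations, using \eqref{eq:supergrad}, and letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq:V1}
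\int(f+V_1)\,d\mu\le J(\varepsilon)-\lambda_0\varepsilon.
\end{equation}

Let $\bar a_t$ and $\bar g_{l,t}$ be $a_t$ and $g_{l,t}$ minus their integrals against $\mu(dx_{t+1}|x_{1:t})$. The right-hand side of \eqref{eq:approx} does not depend on $x_{t+1}$, so
\[
V_{t+1}-W_t\le\bar a_t+\sum_lh_{l,t}\,\bar g_{l,t}+2\eta(1+c/\varepsilon).
\]
Put $\gamma:=-\sum_{l,t}h_{l,t}\bar g_{l,t}$ and $\Lambda:=\lambda+2(T-1)\eta/\varepsilon$. By \eqref{eq:tele},
\[
F(\cdot;\Lambda,\gamma)\le f+V_1+\sum_t\bar a_t+2(T-1)\eta.
\]
By \eqref{eq:V1}, the dual objective at $(\Lambda,\gamma)$ obeys the claimed bound. Finally, replacing $g_{l,t}$ by $g'_{l,t}\in C_b(\cX)$ changes $\int F\,d\mu$ by at most $2\sum_{l,t}\|h_{l,t}\|_\infty\|g_{l,t}-g'_{l,t}\|_{L^1(\mu)}$. This can be made arbitrarily small.
\end{proof}

The approximation \eqref{eq:approx} must be most accurate near $x_{1:t}$, which can be anywhere, while the dictionary cannot depend on $x$. The next lemma achieves this by periodization.

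\begin{lemma}\label{lem:periodic}
Let $N(\tau)<\infty$ and $1\le k\le m$. There are at most $2\cdot10^mN(\tau)$ functions $h_l\in C_b(\R^k)$ with the following property. For every $a\in\R^k$ and every $v:\R^k\to\R$ with modulus $\omega$, there are coefficients $g_l$ such that
\[
\Big|v(y)-v(a)-\sum_lg_lh_l(y)\Big|\le14\tau\Big(1+\frac{\psi(|y-a|)}\varepsilon\Big)\qquad\text{for all }y\in\R^k.
\]
The coefficients are bounded uniformly in $(v,a)$. If $a$ is Borel in a parameter and $v$ is jointly Borel in that parameter and $y$, then the coefficients are Borel in the parameter.
\end{lemma}

\begin{proof}
When $\rho_j<\infty$, let $s_j$ be the power of two in $(\rho_j/2,\rho_j]$. For $z\in s_j\Z^k$, let $e_{j,z}(y):=\prod_{i=1}^k(1-|y_i-z_i|/s_j)^+$. These functions form a partition of unity, and $e_{j,z}(y)\ne0$ only if $|y-z|<s_j$. Let $I_jv:=\sum_zv(z)e_{j,z}$ be the multilinear interpolant. Set
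\[
v_j:=I_jv\quad\text{if $j$ is active},\qquad v_j:\equiv v(a)\quad\text{otherwise}.
\]
At an active level, $|v_j-v|\le2^j\tau$ everywhere. At an inactive level, $R_j<\rho_j$. In both cases,
\begin{equation}\label{eq:vj}
|v_j(y)-v(y)|\le\begin{cases}2^j\tau&\text{if }|y-a|\le R_j,\\ 2^{j+1}\tau&\text{if }|y-a|\le R_j+\rho_j.\end{cases}
\end{equation}

Let $u_j:=v_j-v_{j+1}$. If $j$ and $j+1$ are both inactive, then $u_j=0$, and we put $P_j:=0$. Otherwise $\rho_j<\infty$, and $I_ju_j=u_j$ because the dyadic grids are nested. In this case let
\[
Z_j:=\{z\in s_j\Z^k:|z-a|<R_j+s_j\},\qquad p_j:=(4n_j+6)s_j.
\]
Since $2R_j/s_j+2<4R_j/\rho_j+2<4n_j+6$, the points of $Z_j$ are distinct modulo $p_j\Z^k$. Define
\[
P_j:=\sum_{z\in Z_j}u_j(z)\sum_{z'\in z+p_j\Z^k}e_{j,z'}.
\]
By \eqref{eq:vj}, $|u_j|\le6\cdot2^j\tau$ on $Z_j$. It follows that
\begin{equation}\label{eq:Pj}
P_j(y)=u_j(y)\ \text{ if }|y-a|\le R_j,\qquad|P_j|\le6\cdot2^j\tau\ \text{ on }\R^k.
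\end{equation}

The inner sums in $P_j$ belong to a list of $(4n_j+6)^k$ periodic functions, one for each residue class. This list does not depend on $a$ or $v$. We take all these functions, over all levels used, as the $h_l$. An active level contributes at most $10^mn_j^m$ of them. An inactive level contributes at most $6^m$, and only if the next level is active. So the total is at most $2\cdot10^mN(\tau)$. The coefficient of a residue class is the sum of $u_j(z)\mathbf 1_{\{z\in Z_j\}}$ over that class. It has at most one non-zero term, and has the stated boundedness and measurability.

Given $y$, let $i$ be the least index with $|y-a|\le R_i$. Only finitely many levels are active, so \eqref{eq:Pj} and telescoping give
\[
v(a)+\sum_jP_j(y)=v_i(y)+\sum_{j<i}P_j(y).
\]
By \eqref{eq:vj} and \eqref{eq:Pj}, this differs from $v(y)$ by at most $7\cdot2^i\tau$. Either $i=0$, or $2^i<2\psi(|y-a|)/\varepsilon$ by minimality. The estimate follows.
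\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}, part 1]
The first two inequalities follow from weak duality and the definitions. For the last, assume $\tau_L<\infty$ and put $\tau:=20\cdot\frac{15}{14}\tau_L$. By \eqref{eq:scaling}, $N(\tau)\le20^{-m}L$, so $2\cdot10^mN(\tau)\le L$.

All levels from some $j_0$ on are inactive, and there $\omega(R_j)\le2^j\tau$. If $R_{j-1}<r\le R_j$ with $j>j_0$, then $\omega(r)\le2^j\tau\le2\tau\psi(r)/\varepsilon$. Thus \eqref{eq:growth} holds with $B=2^{j_0}\tau$ and $\lambda'=2\tau/\varepsilon$. Take $\lambda:=\lambda_0+3\tau/\varepsilon$.

For each $t\in[T-1]$, apply Lemma \ref{lem:periodic} with $k=dt$, $a=x_{1:t}$ and $v=V_{t+1}(x_{1:t+1},\cdot)$, and pad the dictionary with zeros. The value $v(a)$ is bounded by \eqref{eq:diag}. Hence \eqref{eq:approx} holds with $\eta=14\tau$, and Lemma \ref{lem:verify} gives
\[
D_{\bh}(\varepsilon)-J(\varepsilon)\le3\tau+56(T-1)\tau\le56T\tau=1200\,T\tau_L.\qedhere
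\]
\end{proof}

\subsection{The lower bound}

We recall a theorem of \cite{warren1968}. If $M\ge k$, then $M$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(4e\Delta M/k)^k$ sign vectors in $\{-1,1\}^M$. The next lemma is a standard consequence, in the spirit of \cite{alon1985}. We write $\dist_1$ for the $\ell^1$ distance.

\begin{lemma}\label{lem:signs}
Let $r\ge1$ be an integer and $n=128r$. There are $\sigma^1,\dots,\sigma^n\in\{-1,1\}^n$ such that $\sum_k\dist_1(\sigma^k,E)\ge n^2/4$ for every linear subspace $E\subset\R^n$ of dimension at most $r$.
\end{lemma}

\begin{proof}
An $n\times n$ matrix of rank at most $r$ is a product of an $n\times r$ and an $r\times n$ matrix. Its entries are thus quadratic polynomials in $2nr$ variables. By Warren's theorem, such matrices without zero entries have at most $(512e)^{n^2/64}<e^{n^2/8}$ sign patterns. By Hoeffding's inequality, a uniformly random sign matrix differs from a given pattern in fewer than $n^2/4$ entries with probability at most $e^{-n^2/8}$. So some sign matrix differs from each of these patterns in at least $n^2/4$ entries. Its entrywise $\ell^1$ distance from every matrix of rank at most $r$ without zero entries is at least $n^2/4$. Such matrices are dense among all matrices of rank at most $r$. The columns of the sign matrix therefore have the required property.
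\end{proof}

From now on we write $y=(y',y_T)$ with $y'=y_{1:T-1}\in\R^m$.

\begin{lemma}\label{lem:test}
Let $\mu$ be uniform on distinct paths $x^k=(0,\xi_k)$, $k\in[n']$. Let $S\in\{-1,1\}^{n\times n'}$ have zero row sums, and put $S_{0k}:=0$. Suppose there are $b\in\R$, $\beta>0$, and finitely supported probability measures $\nu_0,\dots,\nu_n$ on $\cY_{1:T-1}$ such that
\[
\int c_{1:T-1}(0,y')\,\nu_i(dy')\le\varepsilon,\qquad\int f(y',\xi_k)\,\nu_i(dy')=b+\beta S_{ik}
\]
for all $0\le i\le n$ and $k\in[n']$. For a dictionary $\bh$ of size $L$, let $E_{\bh}\subset\R^n$ be the span of the $(T-1)L$ vectors $\big(\int h_{l,t}\,d(\nu_i-\nu_0)\big)_{i\in[n]}$. Then
\[
D_{\bh}(\varepsilon)\ge b+\frac\beta{2nn'}\sum_{k=1}^{n'}\dist_1\big((S_{ik})_{i\in[n]},E_{\bh}\big).
\]
\end{lemma}

\begin{proof}
Fix $\lambda\ge0$ and $\gamma\in\Gamma(\bh)$. The function $\gamma$ does not depend on $y_T$. Put $\gamma_{ik}:=\int\gamma(x^k,y')\,\nu_i(dy')$. Since $X_{1:T-1}$ is deterministic, $\sum_k\gamma_{ik}=0$ for each $i$. Also, $(\gamma_{ik}-\gamma_{0k})_{i\in[n]}\in E_{\bh}$ for each $k$.

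Let $w_{ik}:=\beta S_{ik}+\gamma_{ik}-\gamma_{0k}$, so that $w_{0k}=0$. In the definition of $F(x^k;\lambda,\gamma)$, take $y_T=\xi_k$ and average over $y'\sim\nu_i$. This gives
\[
\lambda\varepsilon+F(x^k;\lambda,\gamma)\ge b+\gamma_{0k}+\max_{0\le i\le n}w_{ik}\ge b+\gamma_{0k}+\frac1n\sum_{i=1}^nw_{ik}^+.
\]
Now average over $k$. The rows of $w$ sum to zero, so $\sum_kw_{ik}^+=\frac12\sum_k|w_{ik}|$. Finally, $\sum_i|w_{ik}|\ge\beta\dist_1((S_{ik})_{i\in[n]},E_{\bh})$.
\end{proof}

We use Lemma \ref{lem:test} with $n=128TL$ and the vectors $\sigma^k$ from Lemma \ref{lem:signs}, in two ways.
\begin{itemize}
\item[(a)] If $S$ has the $2n$ columns $\pm\sigma^1,\dots,\pm\sigma^n$, then $D_{\bh}(\varepsilon)\ge b+\beta/8$ for every dictionary of size $L$.
\item[(b)] Given $\bh$ and the measures $\nu_i$, some $k$ satisfies $\dist_1(\sigma^k,E_{\bh})\ge n/4$. If $S$ has the two columns $\pm\sigma^k$, then $D_{\bh}(\varepsilon)\ge b+\beta/8$ for this dictionary.
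\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:rate}, part 2]
Let $0<\tau'<\tau_L$, $\tau:=2^{-11}\tau'$ and $n:=128TL$. Since $T\le2^m$, \eqref{eq:scaling} gives $N(\tau)\ge2^{11m}L\ge2\cdot4^mn$.

\medskip\noindent{\bf Step 1: disjoint balls at all scales.}
Group the active levels by the value of $\lfloor\log_2R_j\rfloor$, and keep the smallest level of each group. If $j$ is kept and $j+i$ is in its group, then $R_{j+i}<2R_j$ and $\rho_{j+i}\ge2^i\rho_j$. Hence $n_{j+i}\le4\cdot2^{-i}n_j$, and the group contributes at most $2\cdot4^mn_j^m$ to $N(\tau)$. Therefore $\sum_{j\text{ kept}}n_j^m\ge n$.

For a kept level $j$, let $\bar R_j:=2^{\lfloor\log_2R_j\rfloor}$. Divide the cube $[\bar R_j/(2d),\bar R_j/d]^m$ into $n_j^m$ congruent subcubes. Their side is at least $R_j/(4dn_j)\ge\rho_j/(4d)$. The cubes of different kept levels have disjoint interiors and do not contain $0$. Select $n$ subcubes in total, with centers $z_i$ and levels $j(i)$, and put $r_i:=\rho_{j(i)}/(8d)$. The open balls $\{|y'-z_i|<r_i\}$ are disjoint and do not contain $0$. Moreover,
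\begin{equation}\label{eq:balls}
c_{1:T-1}(0,z_i)\le T2^{j(i)}\varepsilon,\qquad\omega(r_i)\ge2^{j(i)}\tau/(8d).
\end{equation}

\medskip\noindent{\bf Step 2: the objective and the reference measure.}
Set
\[
\alpha_i:=\frac{2^{-j(i)}}T,\qquad\beta:=\frac\tau{32dT},\qquad b_i(y'):=\frac\beta{\alpha_i}\Big(1-\frac{|y'-z_i|}{r_i}\Big)^+.
\]
By \eqref{eq:balls}, $\beta/\alpha_i\le\omega(r_i)/4$. Concavity and monotonicity give $\omega(u)\min\{1,r/u\}\le\omega(r)$ for all $r,u>0$. So each $b_i$ has modulus $\omega/4$.

Let $M\ge\max_ir_i$. For $k\in[2n]$, let $\xi_k:=(4Mk,0,\dots,0)\in\R^d$ and $\chi_k(u):=\min\{1,(2-|u-\xi_k|/M)^+\}$. With $S$ as in (a), define
\[
f(y):=\sum_{i=1}^n\sum_{k=1}^{2n}S_{ik}\,b_i(y')\,\chi_k(y_T).
\]
At every point, at most one $b_i$ and at most one $\chi_k$ is non-zero. Hence $|f|\le H:=\max_i\beta/\alpha_i\le\omega(M)/4$, and $f$ has modulus $\omega/2$ in $y'$. A change of size $r$ in $y_T$ changes $f$ by at most $2H\min\{1,r/M\}\le\omega(r)/2$. So $f$ has modulus $\omega$. Let $\mu$ be uniform on the $2n=256TL$ paths $(0,\xi_k)$. The pair $(f,\mu)$ is admissible.

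\medskip\noindent{\bf Step 3: the two values.}
Under a feasible plan, $Y'$ is independent of $X_T$. The rows of $S$ sum to zero, so $\E f(Y',X_T)=0$. Moreover, $f(Y)=f(Y',X_T)$ unless $|Y_T-X_T|>M$, and this event has probability at most $\varepsilon/\psi(M)$. Thus $J(\varepsilon)\le2H\varepsilon/\psi(M)$.

For the dual, take $\nu_0:=\delta_0$ and $\nu_i:=\alpha_i\delta_{z_i}+(1-\alpha_i)\delta_0$. By \eqref{eq:balls}, Lemma \ref{lem:test} applies with $b=0$, and (a) gives $D_L(\varepsilon)\ge\beta/8$. Since $H$ does not depend on $M$, letting $M\to\infty$ yields
\[
G_L\ge\frac\beta8=\frac{\tau'}{2^{19}dT}.
\]
Let $\tau'\uparrow\tau_L$. The upper bound on $G_L$ is part 1.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By Theorem \ref{thm:rate}, it suffices to estimate $\tau_L$.

In the first case, $R_j/\rho_j=A\,2^{-j(1/s-1/p)}$ with $A=\varepsilon^{1/p}\tau^{-1/s}$. So $\lfloor A\rfloor^m\le N(\tau)\le CA^m$, where $C$ depends only on $s,p,m$. The claim follows.

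In the second case, $N(\varepsilon/A)=\lfloor A\rfloor^m\lceil\log_2(A/\varepsilon)\rceil$ for $A\ge1$, and $N(\varepsilon/A)=0$ for $A<1$. Put $\ell:=\log_2(L/\varepsilon)\ge1$ and $A_*:=\max\{1,(L/\ell)^{1/m}\}$. If $1\le A<A_*/2$, then $A\le L$ and $N(\varepsilon/A)\le2\ell A^m\le L$. If $A=8A_*$, then $\log_2(A/\varepsilon)\ge(\ell-\log_2\ell)/m\ge\ell/(3m)$, so $N(\varepsilon/A)\ge4^mL/(3m)>L$. Hence $\varepsilon/(8A_*)\le\tau_L\le2\varepsilon/A_*$.

In the third case, $N(\tau)$ is infinite for $\tau\le\varepsilon$ and zero otherwise, so $\tau_L=\varepsilon$.
\end{proof}

\subsection{Markov reference measures}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
{\bf Upper bounds.} Let $(f,\mu)\in\cM_K$. Then $f$ has the bounded modulus $\omega(r)=dT\min\{r,1\}$, so \eqref{eq:growth} holds with $\lambda'=0$. Also $\lambda_0\le(J(\varepsilon)-J(0))/\varepsilon\le1$. We apply Lemma \ref{lem:verify} with $\lambda\in(\lambda_0,2]$ and then let $\lambda\downarrow\lambda_0$. Below, $C$ depends only on $d,T,K$.

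For \eqref{eq:fixed}, let $h_{l,t}$ be the multilinear interpolation basis of the uniform grid in $[0,1]^{dt}$ with $\lfloor L^{1/m}\rfloor$ nodes per axis. If there is only one node, use the constant function. Since $V_{t+1}$ has modulus $\omega$ in $y$, interpolation gives \eqref{eq:approx} with $\eta\le CL^{-1/m}$.

For \eqref{eq:learned}, let $\tilde V_t$ be given by \eqref{eq:dp} with terminal value $f(y)$. Then $V_t-\tilde V_t$ is a bounded function of $x_{1:t}$ alone. By the Markov property and backward induction, $\tilde V_t$ depends on $x$ only through $x_t$ and is $A_t$-Lipschitz in $x_t$, where $A_T=2$ and $A_t=2+KA_{t+1}$. Partition $[0,1]^d$ into $\lfloor L^{1/d}\rfloor^d$ congruent cubes $Q_l$ with centers $\zeta_l$, and take
\[
h_{l,t}:=\tilde V_{t+1}(\zeta_l,\cdot),\qquad g_{l,t}:=\mathbf 1_{Q_l}(x_{t+1}),\qquad a_t:=V_{t+1}-\tilde V_{t+1}.
\]
Each $h_{l,t}$ is bounded and continuous, and \eqref{eq:approx} holds with $\eta\le CL^{-1/d}$.

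\medskip\noindent{\bf Lower bounds.} Let $n:=128TL$. For \eqref{eq:learned}, take $n':=2n$ and $q:=\lceil n^{1/d}\rceil$. For \eqref{eq:fixed}, fix a dictionary of size $L$ and take $n':=2$ and $q:=\lceil n^{1/m}\rceil$. Put $s:=\varepsilon/(mq)$. In both cases we can choose distinct points
\[
z_1,\dots,z_n\in s\{1,\dots,q\}^m,\qquad\xi_1,\dots,\xi_{n'}\in s\{1,\dots,2q\}^d\subset[0,1]^d.
\]
Let $z_0:=0$ and $\bar z:=(1,0,\dots,0)\in\R^m$. Since $\|z_i\|_1\le\varepsilon\le1/2$, the numbers $\alpha_i:=(1-\varepsilon)/(1-\|z_i\|_1)$ lie in $[1/2,1]$. The measures $\nu_i:=\alpha_i\delta_{z_i}+(1-\alpha_i)\delta_{\bar z}$ satisfy $\int\|y'\|_1\,d\nu_i=\varepsilon$ for $0\le i\le n$.

Choose $S$ as in (a) for \eqref{eq:learned}, and as in (b) for \eqref{eq:fixed}. Define
\[
\phi(y):=\sum_{i=1}^n\sum_{k=1}^{n'}S_{ik}\Big(\frac s{4\alpha_i}-|y-(z_i,\xi_k)|\Big)^+,\qquad f(y):=\frac{\|y'\|_1+\phi(y)}2.
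\]
The cones in $\phi$ have radius at most $s/2$, and their centers are at least $s$ apart. So $\phi$ is $1$-Lipschitz for $|\cdot|$, and $f$ is $1$-Lipschitz for $\|\cdot\|_1$. Also, $\phi$ vanishes when $y'\in\{0,\bar z\}$. Let $\mu$ be uniform on the paths $(0,\xi_k)$. It is Markov with constant kernels, so $(f,\mu)\in\cM_K$.

Under a feasible plan, $\E\phi(Y',X_T)=0$ as before. Hence
\[
\E f(Y)\le\tfrac12\,\E\big[\|Y'\|_1+\|Y_T-X_T\|_1\big]\le\varepsilon/2.
\]
On the other hand, $\int f(y',\xi_k)\,\nu_i(dy')=\varepsilon/2+sS_{ik}/8$. So Lemma \ref{lem:test} applies with $b=\varepsilon/2$ and $\beta=s/8$. By (a) or (b), the gap is at least $s/64=\varepsilon/(64mq)$. The two choices of $q$ give the two lower bounds.
\end{proof}

\end{document}
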